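\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eff}{\varphi_{\mathrm{eff}}}
\newcommand{\ind}{\perp\!\!\!\perp}

\title{A Short Proof of the Excess Risk Bound for Selective Machine Learning with an Invalid Instrumental Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective machine learning chooses among learners of nuisance parameters by minimizing a cross-validated quadratic pseudo-risk. Sun, Cui and Tchetgen Tchetgen developed it for the average treatment effect with an invalid instrument, and bounded the excess risk of two selectors by means of a shifted empirical process inequality and maximal inequalities for degenerate U-statistics. We show that neither tool is needed. The square root of each pseudo-risk is a norm of a vector of means, so both bounds follow from the triangle inequality and an elementary second moment estimate. The proof gives explicit constants and allows unbounded outcomes. It requires only a square integrable envelope. The original statement leaves integrability implicit, and we show by example that no lower moment suffices. We also give short proofs of the accompanying identification and efficiency theorems.
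\end{abstract}

\noindent{\bf Keywords:} Average treatment effect, Cross-validation, Instrumental variable, Multiple robustness, Oracle inequality

\section{Introduction}

An instrumental variable (IV) that affects the outcome directly can still identify a causal effect, provided that it changes the variance of the treatment \citep{lewbel,genius}. \citet{sct}, henceforth SCT, used this idea to identify the average treatment effect (ATE) nonparametrically and found its efficient influence function. That function involves five nuisance parameters, and an analyst typically has several learners for each. SCT proposed to select the combination at which the estimated ATE is most stable when some of the learners are exchanged. Their main guarantee for this method, their Theorem 3, says that the selected combination has nearly the pseudo-risk of an oracle's choice.

The only proof of this guarantee that we know of adapts the argument of \citet{cui} for doubly robust functionals. The pseudo-risk is built from squares of sample means, and each square is expanded into a constant, a linear term and a second order term. The linear term is controlled by a shifted empirical process inequality of \citet{vdv2006}. The second order term requires maximal inequalities for U-statistics, which \citet{cui} derived from the exponential inequality of \citet{gine}.

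In this paper we take the square root instead of expanding the square. On that scale the empirical and true pseudo-risks differ by at most a norm of the sampling errors, whatever the size of the risk. The comparison with the oracle is then a deterministic inequality, and all that remains is to bound the second moment of the largest of finitely many centered averages. Both ingredients are classical. The comparison is the minimum distance argument of \citet{yatracos} and \citet{devroye}; see \citet{bellman} for a recent use in off-policy evaluation. The moment bound is Nemirovski's inequality \citep{nemirovski,duembgen}, which \citet{homrighausen} applied to validation samples for the Lasso; we include its short proof. Our contribution is to observe that these two facts give the whole theorem, for both selectors at once and in a stronger form.

Section \ref{sec:prelim} recalls the model and states SCT's identification and efficiency theorems. Section \ref{sec:ml} defines the selectors, states the excess risk bound and compares it with the original. Section \ref{sec:dis} closes with some remarks. Theorems 1--3 are numbered as in SCT and are proved in Appendix A, where the proof of Theorem \ref{thm:risk} can be read on its own. Appendix B explains why a moment condition is needed.

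\section{Preliminaries}
\label{sec:prelim}

The data $O_1,\dots,O_n$ are independent copies of $O=(Y,A,Z,X)\sim P$, with integrable outcome $Y$, binary treatment $A$, binary instrument $Z$ and covariates $X$. Let $U$ denote the unmeasured confounders and $Y(z,a)$ the potential outcomes, with $Y=Y(Z,A)$ and $Y(a):=Y(Z,a)$. The ATE is $\gamma:=E\{Y(1)-Y(0)\}$. Write $\pi_0(z|x):=P(Z=z|X=x)$ and $\mu_0(z,x):=P(A=1|Z=z,X=x)$. For functions $f$ and $\mu$ of $(Z,X)$, put
\[
\nabla f:=f(1,X)-f(0,X),\qquad D_\mu:=\nabla\{\mu(1-\mu)\},
\]
and let $D_0:=D_{\mu_0}=\nabla\Var(A|Z,X)$. Arguments of functions are omitted where no confusion can arise. The invalid IV model of SCT consists of four assumptions.

\begin{assumption}\label{a1}
$Y(z,a)\ind A\mid Z=z,X,U$ for all $z,a\in\{0,1\}$.
\end{assumption}

\begin{assumption}\label{a2}
$Z\ind U\mid X$, and $Y(z,a)\ind Z\mid U,X$ for all $z,a\in\{0,1\}$.
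\end{assumption}

\begin{assumption}\label{a3}
For some square integrable functions $\theta_1,\theta_2,\beta_0,\xi_y,\xi_a$,
\begin{align*}
E(Y|A,Z,X,U)&=\theta_1(X)Z+\beta_0(X)A+\xi_y(X,U),\\
E(A|Z,X,U)&=\theta_2(X)Z+\xi_a(X,U).
\end{align*}
\end{assumption}

\begin{assumption}\label{a4}
$P$ belongs to the nonparametric model $\mathcal M$ of laws under which $\nabla\Var(A|Z,X)\ne0$ and $c<P(Z=1|X)<1-c$ almost surely, where $0<c<1/2$.
\end{assumption}

As in SCT, the outcome regression is understood to be defined at both treatment levels, that is, both levels occur in almost every stratum of $(Z,X,U)$.

\subsection{Nonparametric identification and efficiency}

Let $\varepsilon:=A-\mu_0(Z,X)$, $\tau_0(Z,X):=E(Y-\beta_0A|Z,X)$ and $\rho_0(X):=E\{\varepsilon(Y-\beta_0A)|X\}$. Denote the outcome residual by $W:=Y-\beta_0A-\tau_0$.

\begin{theorem}[SCT]\label{thm:id}
Under Assumptions \ref{a1}--\ref{a4}, $\gamma=E\{\beta_0(X)\}$, and almost surely
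\begin{gather*}
\textup{(i)}\quad E\left\{\frac{(2Z-1)\varepsilon Y}{\pi_0(Z|X)D_0}\,\Big|\,X\right\}=\beta_0(X);\qquad
\textup{(ii)}\quad E\left\{\frac{(2Z-1)AW}{\pi_0(Z|X)}\,\Big|\,X\right\}=0;\\
\textup{(iii)}\quad E\{\varepsilon(Y-\beta_0A)\mid Z,X\}=\rho_0(X).
\end{gather*}
\end{theorem}

The ATE is therefore the value at $P$ of the functional
\[
\gamma(Q):=E_Q\{\beta_Q(X)\},\qquad \beta_Q:=\frac{\nabla\Cov_Q(A,Y|Z,X)}{\nabla\Var_Q(A|Z,X)}.
\]
For a value $\eta=(\pi,\mu,\beta,\tau,\rho)$ of the nuisance parameters, whose true value is $\eta_0$, define
\[
\eff(O;\eta):=\frac{(2Z-1)\{(A-\mu)(Y-\beta A-\tau)-\rho\}}{\pi(Z|X)D_\mu}+\beta .
\]

\begin{theorem}[SCT]\label{thm:eif}
In the model $\mathcal M$, the functional $\gamma$ has efficient influence function $\eff(O;\eta_0)-\gamma$ and efficiency bound $E[\{\eff(O;\eta_0)-\gamma\}^2]$, whenever the latter is finite.
\end{theorem}

Finite variance is part of the definition of an influence function. The formula can also be found by the formal differentiation rules reviewed by \citet{hines} and \citet{kennedy}. Our proof uses the familiar fact that a conditional covariance is, to first order, the mean of a product of fixed residuals. It needs no factorization of the likelihood and no quotient rule.

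\section{Flexible estimation of nuisance parameters}
\label{sec:ml}

The selectors are motivated by multiple robustness. Substituting $Y-\beta A-\tau=W+(\beta_0-\beta)A+\tau_0-\tau$ and using Theorem \ref{thm:id}(iii) gives
\[
E\{\eff(O;\eta)|X\}=\beta+\frac1{D_\mu}\nabla\left[\frac{\pi_0}{\pi}\big\{\rho_0-\rho+(\beta_0-\beta)\mu_0(1-\mu)+(\mu_0-\mu)(\tau_0-\tau)\big\}\right].
\]
This equals $\beta_0$ if $(\pi,\mu)$, $(\pi,\beta,\tau)$ or $(\mu,\beta,\rho)$ is correct, which is SCT's multiple robustness property. Starting from $\eta_0$, one may thus alter the coordinates in any one of the sets
\[
\mathscr C_1=\{3,4,5\},\qquad \mathscr C_2=\{2,5\},\qquad \mathscr C_3=\{1,4\}
\]
without changing the mean of $\eff$. The pseudo-risks measure how far a candidate is from having this property.

\subsection{Multi-fold cross-validated selection}

Suppose there are $r_j$ learners for the $j$th nuisance parameter. A candidate is an index $\alpha=(\alpha_1,\dots,\alpha_5)$ with $1\le\alpha_j\le r_j$, so there are $r:=r_1\cdots r_5$ candidates. Let $\mathscr N_k(\alpha)$ be the set of candidates that agree with $\alpha$ outside $\mathscr C_k$.

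The sample is divided $S$ times into a training part and a validation part. The splits are independent of the data and may depend on one another in any way. For split $s$, let $\hat\eta(\alpha;s)$ be the fit of candidate $\alpha$ on the training part, and let $\PP^1_s$ be the empirical measure of the $n_s\ge1$ validation observations. Put
\[
\phi_s(\alpha;\alpha'):=\eff\{O;\hat\eta(\alpha;s)\}-\eff\{O;\hat\eta(\alpha';s)\}.
\]
We write $Pf$ for the integral of $f$ over a new observation with the fits held fixed, and $E$ for expectation over all the data and the splits. The true and empirical distances between two candidates are given by
\[
d(\alpha,\alpha')^2:=\frac1S\sum_{s=1}^S\{P\phi_s(\alpha;\alpha')\}^2,\qquad
\hat d(\alpha,\alpha')^2:=\frac1S\sum_{s=1}^S\{\PP^1_s\phi_s(\alpha;\alpha')\}^2 .
\]
The minimax and mixed minimax pseudo-risks are
\begin{equation}\label{eq:risks}
\R^{(1)}(\alpha):=\max_{1\le k\le3}\ \max_{\alpha'\in\mathscr N_k(\alpha)}d(\alpha,\alpha')^2,\qquad
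\R^{(2)}(\alpha):=\sum_{k=1}^3\ \max_{\alpha',\alpha''\in\mathscr N_k(\alpha)}d(\alpha',\alpha'')^2 .
\end{equation}
For $\ell=1,2$, define $\widehat\R^{(\ell)}$ in the same way from $\hat d$, and let the selector $\hat\alpha^{(\ell)}$ be any minimizer of $\widehat\R^{(\ell)}$. The oracle minimizes $\R^{(\ell)}$ itself, and its expected risk is $\R_*^{(\ell)}:=E\{\min_\alpha\R^{(\ell)}(\alpha)\}$.

\subsection{Excess risk bound of the selectors}

The law, the learners and the splits enter the remainder only through
\[
B^2:=\frac1S\sum_{s=1}^S E\left[\frac n{n_s}\,P\Big\{\max_{\alpha,\alpha'}\phi_s(\alpha;\alpha')^2\Big\}\right].
\]

\begin{theorem}\label{thm:risk}
If $B<\infty$, then for $\ell=1,2$,
\begin{equation}\label{eq:root}
\big[E\{\R^{(\ell)}(\hat\alpha^{(\ell)})\}\big]^{1/2}\le\big(\R_*^{(\ell)}\big)^{1/2}+20B\left(\frac{\log r}n\right)^{1/2}.
\end{equation}
Consequently, for all $\epsilon>0$ and $1\le q\le2$,
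\begin{equation}\label{eq:q}
E\{\R^{(\ell)}(\hat\alpha^{(\ell)})\}\le(1+\epsilon)\R_*^{(\ell)}+\frac{805B^2\log r}{n^{1/q}}\left(\frac{1+\epsilon}\epsilon\right)^{(2-q)/q}.
\end{equation}
\end{theorem}

\subsection{Comparison with the existing bound}

SCT measure the selector by a quantity $\widetilde\R^{(\ell)}$, obtained from $\R^{(\ell)}(\hat\alpha^{(\ell)})$ by replacing each inner maximum in \eqref{eq:risks} with the value of $d^2$ at the pair that maximizes $\hat d$. With $m_k:=\prod_{j\in\mathscr C_k}r_j$, their two conclusions read
\begin{equation}\label{eq:sct}
E\widetilde\R^{(\ell)}\le(1+2\epsilon)\R_*^{(\ell)}+\frac{1+\epsilon}{n^{1/q}}\left(\frac{1+\epsilon}\epsilon\right)^{(2-q)/q}L_\ell
\end{equation}
for $\epsilon>0$ and $1\le q\le2$, where
\[
L_1=C\log\{1+(m_1m_2m_3)^2\},\qquad L_2=\sum_{k=1}^3C_k\log(1+m_k\,m_1m_2m_3).
\]
(They denote the expectation by $\PP^0$. Their proof, like ours, also averages over the validation data, on which the selector depends.) Since $\widetilde\R^{(\ell)}\le\R^{(\ell)}(\hat\alpha^{(\ell)})$ and $m_1m_2m_3\ge r$, inequality \eqref{eq:q} implies \eqref{eq:sct} for both selectors and every $\epsilon$ and $q$, with
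\[
C=C_1=C_2=C_3=805B^2 .
\]

The hypotheses need a comment. The conditions printed in SCT are that, almost surely and for every learner,
\begin{equation}\label{eq:printed}
c\le\hat\pi(1|X)\le1-c,\qquad |D_{\hat\mu}|>0,\qquad |\hat\beta|,|\hat\tau|,|\hat\rho|\le M .
\end{equation}
These bound neither $Y$ nor $1/D_{\hat\mu}$. Their proof, however, absorbs supremum norms involving the $\phi_s$, as well as the ratios $n/n_s$, into its constants, and the corresponding theorem of \citet{cui} assumes a bounded outcome explicitly. Our condition is weaker than such boundedness: if $|\phi_s|\le K$ and $n_s\ge\kappa n$, then $B^2\le K^2/\kappa$. It also allows unbounded outcomes. If \eqref{eq:printed} holds with $0\le\hat\mu\le1$, $|D_{\hat\mu}|\ge\delta$ and $n_s\ge\kappa n$, then $|\eff|\le(|Y|+4M)/(c\delta)$, and so
\[
B^2\le\frac{4E\{(|Y|+4M)^2\}}{\kappa c^2\delta^2}
\]
for all $n$, $S$ and $r$. The next result shows that some such condition has to be read into the original statement.

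\begin{proposition}\label{prop:need}
Let $1<p<2$, let $S=1$, and use half of the sample for validation. There are a law satisfying Assumptions \ref{a1}--\ref{a4} and four candidates satisfying \eqref{eq:printed}, none depending on $n$, such that every $\phi_1(\alpha;\alpha')$ has finite moments of all orders below $p$, and
\[
\R^{(\ell)}_*=0,\qquad E\widetilde\R^{(\ell)}\ge c_p\,n^{1-p}\qquad(\ell=1,2)
\]
for some $c_p>0$ and all even $n$.
\end{proposition}

Taking $p<3/2$ shows that under \eqref{eq:printed} alone, \eqref{eq:sct} fails for every $q$ if the constants may not depend on $n$. Taking $p$ close to $2$ shows that the case $q=1$ fails if the second moment in $B$ is replaced by any lower moment.

\section{Discussion}
\label{sec:dis}

The proof of Theorem \ref{thm:risk} uses nothing about the form of $\eff$. With two nuisance parameters and the sets $\{1\}$ and $\{2\}$ in place of the $\mathscr C_k$, it also gives the excess risk bound of \citet{cui}. Inequality \eqref{eq:root} has leading constant one and no tuning parameters; $\epsilon$ and $q$ merely index ways of bounding the cross term when it is squared. We have not tried to optimize the numerical constants. Like the original theorem, ours concerns the pseudo-risk, and it does not address inference for $\gamma$ after selection.

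\appendix
\section*{Appendix A. Proofs}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Proof of Theorem \ref{thm:id}}

Assumption \ref{a1} and consistency give $E\{Y(a)|Z,X,U\}=E(Y|A=a,Z,X,U)$, so $\gamma=E\{\beta_0(X)\}$ by Assumption \ref{a3}. Following \citet{genius}, we apply in turn the two equations of Assumption \ref{a3} and $Z\ind U\mid X$:
\[
\Cov(A,Y-\beta_0A|Z,X)=\Cov(A,\xi_y|Z,X)=\Cov(\xi_a,\xi_y|Z,X)=\Cov(\xi_a,\xi_y|X).
\]
The left side is $E\{\varepsilon(Y-\beta_0A)|Z,X\}$. Being a function of $X$ alone, it equals $\rho_0$, which is (iii). Writing the same covariance in three other ways,
\begin{equation}\label{eq:cov}
\rho_0=E(\varepsilon Y|Z,X)-\beta_0\Var(A|Z,X)=E(AW|Z,X)=E(\varepsilon W|Z,X).
\end{equation}
For any integrable $G$, summing over the two values of $Z$ gives
\begin{equation}\label{eq:ipw}
E\left\{\frac{(2Z-1)G}{\pi_0(Z|X)}\,\Big|\,X\right\}=\nabla E(G|Z,X).
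\end{equation}
Since $\nabla\rho_0=0$, applying $\nabla$ to \eqref{eq:cov} yields (i) and (ii). \qed

\subsection*{Proof of Theorem \ref{thm:eif}}

Let $\mathcal X_j$ be the set of $x$ at which $|D_0|>1/j$ and $c+1/j<\pi_0(1|x)<1-c-1/j$. Consider bounded mean zero functions $h(O)$ that are constant on $\{X\notin\mathcal X_j\}$ for some $j$. Because $P(X\in\mathcal X_j)\uparrow1$, they form a dense subspace of the mean zero functions in $L^2(P)$. The path $dP_t=(1+th)\,dP$ has score $h$, and we give its parameters the subscript $t$. It leaves the conditional law given $X$ unchanged outside $\mathcal X_j$, and moves $\pi_0$ and $\mu_0$ by $O(t)$ uniformly. Hence for small $t$ we have $P_t\in\mathcal M$, and $|D_t|\ge1/(2j)$ on $\mathcal X_j$.

Put $H:=\varepsilon W-\rho_0$. A covariance given $(Z,X)$ is unchanged when functions of $(Z,X)$ are subtracted from its arguments, and $\nabla\rho_0=0$. Therefore
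\begin{align*}
(\beta_t-\beta_0)D_t&=\nabla\Cov_t(A,Y-\beta_0A|Z,X)\\
&=\nabla\{E_t(H|Z,X)-E_t(\varepsilon|Z,X)E_t(W|Z,X)\}.
\end{align*}
Each $G\in\{\varepsilon,W,H\}$ has $E(G|Z,X)=0$, the last by \eqref{eq:cov}, so
\[
E_t(G|Z,X)=\frac{tE(Gh|Z,X)}{1+tE(h|Z,X)}.
\]
The product term is thus of order $t^2$, and $(\beta_t-\beta_0)/t\to\nabla E(Hh|Z,X)/D_0$. This difference quotient vanishes outside $\mathcal X_j$. On $\mathcal X_j$ it is at most a constant times $\sum_zE(|H|+|W|\mid Z=z,X)$ in absolute value, and that sum is integrable because $\pi_0>c$. By dominated convergence and \eqref{eq:ipw},
\[
\frac{\gamma(P_t)-\gamma}t=E\left\{(1+th)\frac{\beta_t-\beta_0}t\right\}+E(\beta_0h)
\longrightarrow E\left[\left\{\frac{(2Z-1)H}{\pi_0(Z|X)D_0}+\beta_0-\gamma\right\}h\right].
\]
The function in braces is $\eff(O;\eta_0)-\gamma$. It has mean zero and finite variance, so it is an influence function that lies in the closure of the scores. It is therefore the efficient one, and its variance is the efficiency bound \citep[Section 25.3]{vdv1998}. \qed

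\subsection*{Proof of Theorem \ref{thm:risk}}

We use the following form of Nemirovski's inequality. The proof is the standard one by symmetrization; \citet{duembgen} give sharper constants.

\begin{lemma}\label{lem:max}
Let $\PP_N$ be the empirical measure of $N$ independent draws from $P$, and let $f_1,\dots,f_J\in L^2(P)$ have envelope $F:=\max_j|f_j|$. Then
\[
E\max_j\{(\PP_N-P)f_j\}^2\le\frac{16\log(2J)}N\,PF^2 .
\]
\end{lemma}

\begin{proof}
Take independent copies $O_i'$ and independent uniform signs $\sigma_i$, and put $\zeta_j:=\sum_i\sigma_if_j(O_i)$. By Jensen's inequality and symmetry, $N^2$ times the left side is at most
\[
E\max_j\Big[\sum_i\sigma_i\{f_j(O_i)-f_j(O_i')\}\Big]^2\le4E\max_j\zeta_j^2 .
\]
Fix the data, and let $V:=\sum_iF(O_i)^2$ and $p:=1+\lfloor\log J\rfloor$. In the expansion of $E_\sigma\zeta_j^{2p}$ only products of even powers survive, and these do not decrease when the signs are replaced by standard normal variables. Hence $E_\sigma\zeta_j^{2p}\le1\cdot3\cdots(2p-1)V^p\le(pV)^p$, and
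\[
E_\sigma\max_j\zeta_j^2\le\Big(\sum_jE_\sigma\zeta_j^{2p}\Big)^{1/p}\le J^{1/p}pV\le e(1+\log J)V\le4\log(2J)V .
\]
Finally, $EV=N\,PF^2$.
\end{proof}

If $r=1$ all risks vanish, so let $r\ge2$. Drop the superscript $\ell$, and define $\Delta\ge0$ by
\[
\Delta^2:=\frac1S\sum_{s=1}^S\max_{\alpha,\alpha'}\{(\PP^1_s-P)\phi_s(\alpha;\alpha')\}^2 .
\]

\subsubsection*{Proof of inequality \eqref{eq:root}}

The triangle inequality in $\mathbb R^S$ gives $|\hat d-d|\le\Delta$ for every pair of candidates. Now $\R(\alpha)^{1/2}$ is either a maximum of values of $d$ or the Euclidean norm of three such maxima. Thus $|\widehat\R(\alpha)^{1/2}-\R(\alpha)^{1/2}|\le\sqrt3\,\Delta$ for every $\alpha$. As $\hat\alpha$ minimizes $\widehat\R$,
\begin{equation}\label{eq:det}
\R(\hat\alpha)^{1/2}\le\min_\alpha\widehat\R(\alpha)^{1/2}+\sqrt3\,\Delta\le\min_\alpha\R(\alpha)^{1/2}+2\sqrt3\,\Delta .
\end{equation}
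We bound the expectation of each term of $\Delta^2$ separately. Given split $s$ and its fits, the validation observations are $n_s$ independent draws from $P$. Up to sign there are at most $r(r-1)/2$ nonzero functions $\phi_s(\alpha;\alpha')$. Lemma \ref{lem:max} with $2J\le r^2$ therefore gives
\[
E\Delta^2\le\frac{32B^2\log r}n .
\]
Taking $L^2$ norms in \eqref{eq:det} proves \eqref{eq:root}, since $12\cdot32\le20^2$.

\subsubsection*{Proof of inequality \eqref{eq:q}}

Squaring \eqref{eq:root} and using $2xy\le tx^2+y^2/t$, we have for every $t>0$
\[
E\R(\hat\alpha)\le(1+t)\R_*+400\Big(1+\frac1t\Big)\frac{B^2\log r}n .
\]
Apply this with $t=\epsilon$ and with $t=n^{-1/2}$. In the second case use $\R_*\le3B^2\le5B^2\log r$, which follows from Jensen's inequality and $n_s\le n$. The two bounds give
\[
E\R(\hat\alpha)-(1+\epsilon)\R_*\le805B^2(\log r)\min(u,v),\qquad u:=\frac{1+\epsilon}{\epsilon n},\quad v:=n^{-1/2}.
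\]
For $1\le q\le2$ the minimum is at most the weighted geometric mean
\[
u^{2/q-1}v^{2-2/q}=n^{-1/q}\left(\frac{1+\epsilon}{\epsilon}\right)^{(2-q)/q},
\]
and \eqref{eq:q} follows. \qed

\section*{Appendix B. Necessity of a moment condition}

We prove Proposition \ref{prop:need}, which is not used in Appendix A. Let $X$ be uniform on $(0,1)$, let $Z$ be an independent fair coin, and let $\mu_0(z,x)=(1+z)/4$. Take $U$ constant and all potential outcomes zero. Assumptions \ref{a1}--\ref{a4} hold with $c=1/4$.

The learners ignore the training data. There is one learner each for $\mu$, $\beta$ and $\tau$:
\[
\hat\mu(z,x)=\tfrac12+(1-z)(x^{1/p}/8)^{1/2},\qquad \hat\beta=\hat\tau=0 .
\]
There are two each for $\pi$ and $\rho$:
\[
\hat\pi_1(1|x)=\tfrac12,\quad\hat\pi_2(1|x)=\tfrac23,\qquad\hat\rho_1=0,\quad\hat\rho_2=-1 .
\]
These satisfy \eqref{eq:printed}. The variable $T:=1/D_{\hat\mu}=8X^{-1/p}$ has $P(T>t)=(8/t)^p$ for $t\ge8$. It has finite moments of all orders below $p$, and in particular a finite mean $\nu\ge8$.

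Label the candidates by $(\alpha_1,\alpha_5)$. Then $\eff=0$ if $\alpha_5=1$, and $\eff=(2Z-1)T/\hat\pi_{\alpha_1}(Z|X)$ if $\alpha_5=2$. Its true mean is $-3\nu/4$ at $(2,2)$ and zero at the other three candidates. No set $\mathscr C_k$ contains both $1$ and $5$, so both pseudo-risks vanish at $(1,1)$, and $\R_*^{(\ell)}=0$.

Let $t_z$ be the validation average of $T\,1(Z=z)$. The validation means of $\eff$ at $(1,2)$ and $(2,2)$ are
\[
e_1=2t_1-2t_0,\qquad e_2=\tfrac32t_1-3t_0 .
\]
Suppose $t_1>2t_0$, so that $0<e_2<e_1$. Then $\widehat\R^{(\ell)}(2,1)=\ell e_2^2$, whereas $\widehat\R^{(\ell)}\ge\ell e_1^2$ at both candidates with $\alpha_1=1$. Each selector therefore chooses $\alpha_1=2$. Since $e_2\ne0$, the pair that maximizes $\hat d$ for $k=1$ consists of $(2,1)$ and $(2,2)$. Hence $\widetilde\R^{(\ell)}\ge(3\nu/4)^2$.

It remains to bound the probability that $t_1>2t_0$. For each of the $N=n/2$ validation observations, consider the event
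\[
Z_i=1,\qquad T_i>4N\nu,\qquad\sum_{j\ne i}T_j\le2N\nu,
\]
where the sum is over the validation sample. These $N$ events are disjoint, and each implies $t_1>2t_0$. By independence and Markov's inequality, each has probability at least $\frac14\{2/(N\nu)\}^p$. Consequently
\[
E\widetilde\R^{(\ell)}\ge\Big(\frac{3\nu}4\Big)^2\,\frac N4\Big(\frac2{N\nu}\Big)^p,
\]
which is a positive constant times $n^{1-p}$. \qed

\begin{thebibliography}{99}

\bibitem[Cui and Tchetgen Tchetgen(2019)]{cui}
Yifan Cui and Eric Tchetgen Tchetgen.
Selective machine learning of doubly robust functionals.
arXiv:1911.02029, 2019. We refer to the preprint; a revised version appeared in \emph{Biometrika}, 111:517--535, 2024.

\bibitem[Devroye and Lugosi(2001)]{devroye}
Luc Devroye and G\'abor Lugosi.
\emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[D\"umbgen et~al.(2010)]{duembgen}
Lutz D\"umbgen, Sara~A. van de Geer, Mark~C. Veraar, and Jon~A. Wellner.
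Nemirovski's inequalities revisited.
\emph{American Mathematical Monthly}, 117(2):138--160, 2010.

\bibitem[Gin\'e et~al.(2000)]{gine}
Evarist Gin\'e, Rafa{\l} Lata{\l}a, and Joel Zinn.
Exponential and moment inequalities for U-statistics.
In \emph{High Dimensional Probability II}, pages 13--38. Birkh\"auser, 2000.

\bibitem[Hines et~al.(2022)]{hines}
Oliver Hines, Oliver Dukes, Karla Diaz-Ordaz, and Stijn Vansteelandt.
Demystifying statistical learning based on efficient influence functions.
\emph{The American Statistician}, 76(3):292--304, 2022.

\bibitem[Homrighausen and McDonald(2013)]{homrighausen}
Darren Homrighausen and Daniel~J. McDonald.
Risk-consistency of cross-validation with lasso-type procedures.
arXiv:1308.0810, 2013.

\bibitem[Kennedy(2022)]{kennedy}
Edward~H. Kennedy.
Semiparametric doubly robust targeted double machine learning: a review.
arXiv:2203.06469, 2022.

\bibitem[Lewbel(2012)]{lewbel}
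Arthur Lewbel.
Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models.
\emph{Journal of Business \& Economic Statistics}, 30(1):67--80, 2012.

\bibitem[Nemirovski(2000)]{nemirovski}
Arkadi Nemirovski.
Topics in non-parametric statistics.
In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}, Lecture Notes in Mathematics 1738. Springer, 2000.

\bibitem[Sun et~al.(2022)]{sct}
Baoluo Sun, Yifan Cui, and Eric Tchetgen Tchetgen.
Selective machine learning of the average treatment effect with an invalid instrumental variable.
\emph{Journal of Machine Learning Research}, 23, 2022. arXiv:1907.11882.

\bibitem[Tchetgen Tchetgen et~al.(2021)]{genius}
Eric Tchetgen Tchetgen, BaoLuo Sun, and Stefan Walter.
The GENIUS approach to robust Mendelian randomization inference.
\emph{Statistical Science}, 36(3):443--464, 2021.

\bibitem[van der Laan et~al.(2026)]{bellman}
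Lars van der Laan, Vasilis Syrgkanis, and Nathan Kallus.
Model selection for off-policy evaluation via Bellman tournaments.
arXiv:2610.35748, 2026.

\bibitem[van der Vaart(1998)]{vdv1998}
Aad~W. van der Vaart.
\emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[van der Vaart et~al.(2006)]{vdv2006}
Aad~W. van der Vaart, Sandrine Dudoit, and Mark~J. van der Laan.
Oracle inequalities for multi-fold cross validation.
\emph{Statistics and Decisions}, 24(3):351--371, 2006.

\bibitem[Yatracos(1985)]{yatracos}
Yannis~G. Yatracos.
Rates of convergence of minimum distance estimators and Kolmogorov's entropy.
\emph{Annals of Statistics}, 13(2):768--774, 1985.

\end{thebibliography}

\end{document}
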